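# Universality and Synthesis of Constant-Space Uni-Rings Whose Sizes Avoid the Multiples of a Fixed Number

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies symmetric unidirectional rings (uni-rings) of deterministic, self-disabling, constant-space processes under an unfair interleaving scheduler. Processes have read-only inputs and may use auxiliary variables. Their outputs must eventually settle on correct values.

Fix $K\ge2$ and consider the rings whose size is not a multiple of $K$. We prove that these rings compute, from arbitrary initial states, every linear-space function that commutes with rotating and repeating the ring. For these sizes we characterize the solvable leads-to specifications, and show that synthesis is decidable for all regular preconditions and postconditions. One consequence is constant-space leader election on anonymous uni-rings of prime size, with one initialized three-valued variable per process.

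Two impossibility results delimit the theorem. Electing a leader on all asymmetric binary rings of size $N$ takes $\Theta(\log m_N)$ bits per process, where $m_N$ is the least non-divisor of $N$. Hence the multiples of some number have to be excluded. Moreover, convergence cannot in general be strengthened to self-stabilization, even on odd rings.

## 1 Introduction

This paper asks which global goals a symmetric uni-ring of constant-space processes can be programmed to reach. The model looks very weak. A process reads only its predecessor, cannot act twice unless its predecessor acts in between, and never learns whether its successor has seen a value before it is overwritten.

Known results support this impression. Self-stabilization to a conjunctive predicate $\forall i:q(x_{i-1},x_i)$ on all ring sizes requires a *self-loop*, that is, a value $\gamma$ with $q(\gamma,\gamma)$ [9]. Deterministic self-stabilizing leader election on anonymous uni-rings of prime size $N$ requires $\log(N-1)$ bits per process [7, 16].

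Ebnenasir [8] posed the synthesis problem for leads-to properties $R\leadsto Q$ with conjunctive $R$ and $Q$. He named simultaneous leads-to properties and leader election as further goals. His approach reduces leads-to to self-stabilization [8, Lemma 4.1], but this reduction fails as stated. The action $x_i<2\to x_i:=x_i+2$ leads from the rings alternating $0,1$ to the rings alternating $2,3$, and the latter predicate has no self-loop.

We show that reaching a goal is in fact far more powerful than self-stabilizing to it. Throughout, we allow auxiliary variables and require the outputs to settle. Our positive results hold for the families of rings that we call *restless*. For every $K\ge2$, the rings whose size is not a multiple of $K$ form such a family.

1. **Universality** (Theorem 4.1). On a restless family, every linear-space function that commutes with rotation and repetition is computed by a constant-space protocol from arbitrary initial states.
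2. **Characterization** (Theorem 5.2). A specification with a restless precondition is solvable exactly when outputs compatible with repetition can be chosen in linear space. Dispensing with initialization adds exactly one requirement, a self-loop condition.
3. **Synthesis** (Theorem 5.4). Both questions are decidable for regular specifications with restless preconditions, and for any finite number of them at once.
4. **Limits** (Theorem 3.2 and Corollary 6.2). Universality holds on a set of ring sizes if and only if some number divides none of them. Majority on odd rings has a converging constant-space protocol, but no self-stabilizing one.

The construction rests on the fact that, in a restless family, some local inconsistency must always remain. One set of inconsistencies clocks a cellular automaton. A second set cuts the ring into moving segments. A segment that is too short to hold one period of the input eventually causes a merger, so every surviving segment can compute the answer by itself.

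**Organization.** Section 2 defines the model, and Section 3 proves the impossibility results. Section 4 proves universality. Section 5 gives the characterization and the synthesis algorithm, and Section 6 applies them. Sections 7 and 8 discuss related work and remaining questions.

## 2 Preliminaries

Fix finite alphabets $A$ of inputs and $B$ of outputs. A *ring* is a word $w=a_0\cdots a_{N-1}$ over $A$ with $N\ge2$. Process $P_i$ has input $a_i$, and indices are taken modulo $N$. We write $w^{\mathbb Z}$ for the periodic sequence $(a_i)_{i\in\mathbb Z}$. A ring is *asymmetric* if no nontrivial rotation fixes it.

**Definition 2.1 (Protocol).** A protocol consists of a finite set $\Sigma$ of local states and maps
$$\delta:A\times\Sigma\times\Sigma\to\Sigma,\qquad \iota:A\to\Sigma,\qquad o:\Sigma\to B.$$
In a state $x\in\Sigma^N$, process $P_i$ outputs $o(x_i)$. It is *enabled* if $\delta(a_i,x_{i-1},x_i)\ne x_i$, and its *move* assigns this value to $x_i$. The *initial state* is given by $x_i=\iota(a_i)$. Protocols are *self-disabling*: $\delta(a,s,\delta(a,s,s'))=\delta(a,s,s')$.

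A *computation* is a maximal sequence of moves, made one at a time. A state with no enabled process is *terminal*. A computation *settles on* $v\in B^N$ if all its states from some point on have output $v$.

**Observation 2.2.** A move of $P_i$ disables $P_i$ and can enable only $P_{i+1}$. Hence the number of enabled processes never grows, and $P_{i-1}$ moves between any two moves of $P_i$. In an infinite computation, every process therefore moves infinitely often.

**Observation 2.3 (Lifting, after [1]).** A computation on a ring $u$ lifts to a computation on $u^k$. Replace each move of $P_i$ by moves of its $k$ copies. Since $|u|\ge2$, no copy reads another.

**Definition 2.4 (Specification).** A specification consists of a set $R$ of rings and a set $Q\subseteq(A\times B)^+$, both closed under rotation.

- A protocol *solves* $(R,Q)$ if, on every $w\in R$, every computation from the initial state settles on some $v$ with $(w,v)\in Q$.
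- It *converges* for $(R,Q)$ if the same holds from every state.
- It is *self-stabilizing* for $(R,Q)$ if, on every $w\in R$, every computation from every state reaches a *safe* state. A state is safe if all states reachable from it satisfy $Q$.

The specification is *regular* if $R$ and $Q$ are regular languages. Equivalently, they are definable in monadic second-order logic on labelled directed cycles.

Solving is the leads-to problem of [8] with three changes: auxiliary variables are allowed, $R$ constrains the inputs, and the outputs must settle. Convergence is a form of pseudo-stabilization [6]. It does not promise that a safe state is reached.

**Definition 2.5 (Restless Families).** A *motor* for $R$ is a finite nonempty set $Y$ with a map $y\mapsto ya$ from $Y$ to $Y$ for each $a\in A$, such that $yw\ne y$ for all $y\in Y$ and $w\in R$. We call $R$ *restless* if it has a motor.

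For sizes not divisible by $K$, take $Y=\mathbb Z_K$ and $ya=y+1$. For rings of any size with between $1$ and $c$ marked processes, count the marks modulo $c+1$. Products of motors show that finite unions of restless families are restless.

**Lemma 2.6.** *A regular set $R$ is restless iff no word has all its positive powers in $R$. This is decidable, and a motor can be computed when one exists.*

*Proof.* Let a morphism $h$ from $A^+$ onto a finite semigroup $S$ recognize $R$. The stated condition says that $h(R)$ contains no idempotent, so it is decidable. It is necessary because every map of a finite nonempty set to itself has a periodic point.

Conversely, Le Saëc, Pin and Weil [20] proved that every finite semigroup $S$ is a quotient of a finite semigroup $Y$ in which $yz=y$ implies $z^2=z$. Lift $h$ to $\hat h:A^+\to Y$ and put $ya=y\hat h(a)$. If $yw=y$, then $h(w)$ is idempotent, so $w\notin R$. A motor can be found by enumeration, since testing a candidate is an emptiness problem for regular languages. ∎

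We also use the theorem of Fine and Wilf [12]: a word with periods $d$ and $d'$ and length at least $d+d'-\gcd(d,d')$ has period $\gcd(d,d')$.

## 3 Impossibility Results

Let $m_N$ be the least positive integer that does not divide $N$. *Leader election* requires exactly one process to output $1$.

**Theorem 3.1.** *If a protocol with $M$ local states solves leader election on all asymmetric binary rings of size $N$, then $m_N\le20M^3$.*

*Proof.* Consider the $2^{M^2}$ binary words
$$11\,0b_1\,0b_2\cdots0b_{M^2}\,0,$$
which we call *pieces*. Their common length is $n=2M^2+3\le5M^2$.

A piece is at *stage* $0$ when its processes are in their initial states. Let $\sigma_j$ be the state of its last process at stage $j$, so that $\sigma_0=\iota(0)$. Stage $j+1$ arises from stage $j$ by applying $\delta$ at each process from left to right, while the predecessor of the piece holds $\sigma_j$. At stage $j+1$, no process of the piece is enabled as long as that predecessor holds $\sigma_j$.

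Since $M^M<2^{M^2}$, two different pieces $z,z'$ have the same sequence $\sigma_0,\dots,\sigma_M$. Choose $0\le\alpha<\alpha+k\le M$ with $\sigma_\alpha=\sigma_{\alpha+k}$.

Suppose $m_N>20M^3$. Then $4kn$ divides $N$. Form a ring of $N/n$ pieces, numbered from $1$, with $z'$ in places $k$ and $2k$ and $z$ elsewhere. The factor $11$ marks the beginnings of pieces, and $N/n\ge4k$, so this ring is asymmetric. The *class* of a piece is its number modulo $k$, taken in $\{1,\dots,k\}$.

Any set of pieces at stage $j<M$ whose preceding pieces are also at stage $j$ can be advanced together. First update the first process of each, and then the remaining processes. In this way, bring all pieces to stage $\alpha$. Then, for $r=1,\dots,k$ in turn, advance all pieces of class at least $r$.

A piece of class $r$ ends at stage $\alpha+r$, and its predecessor holds $\sigma_{\alpha+r-1}$. For $r=1$ this uses $\sigma_{\alpha+k}=\sigma_\alpha$. The resulting state is thus terminal. The outputs of a piece depend only on its word and its class, and each combination that occurs does so at least twice. So the number of leaders is not one. ∎

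The next theorem explains why our protocols converge without being self-stabilizing. *Majority* requires every process to output the more frequent input bit.

**Theorem 3.2.** *No constant-space protocol is self-stabilizing for majority on all odd rings.*

*Proof.* Suppose that such a protocol has $M$ local states. On an odd ring, every state that is terminal or lies on a cycle of moves is then safe.

Put $n=2^M+1$ and $w=0^n1^{n+1}$. Consider the infinite line of processes with inputs $w^{\mathbb Z}$, and write $x\to y$ if finitely many moves lead from $x$ to $y$. Call a state $x$ of the line *good* if it has a period that is an odd multiple of $|w|$, and every $y$ with $x\to y$ outputs $1$ everywhere.

Good states exist. Take a state of the ring $w$ that is terminal or lies on a cycle. By Observation 2.3, its lift to $w^k$ is safe for every odd $k$. Its lift to the line is good, because finitely many moves on the line can be replayed on a large enough $w^k$.

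Let $S_j(x)=\{y_j:x\to y\}$, and choose a good $x$ that minimizes $\sum_{0\le j<n}|S_j(x)|$. We claim that
$$x\to y\quad\text{implies}\quad S_j(y)=S_j(x)\qquad(0\le j<n).\tag{1}$$
Repeat the moves that lead to $y$ periodically along the line, using a large odd multiple of the period of $x$. Call the result $y'$. On any finite interval, $y'$ agrees with a state reachable from $y$. Hence $y'$ is good and $S_j(y')\subseteq S_j(y)\subseteq S_j(x)$. Minimality gives (1).

Processes to the right of $P_j$ do not influence it. By (1), the scheduler can therefore make $P_j$ present any finite sequence of values from $S_j(x)$ by moving only processes with index at most $j$.

Choose $0\le j<j'<n$ with $S_j(x)=S_{j'}(x)=S$. Let $N$ be a period of $x$ that is an odd multiple of $|w|$, so that also $S_{j+N}(x)=S$. Cut out the segments $U=(j,j']$ and $V=(j',j+N]$, with their inputs and their states in $x$.

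Run either segment with a predecessor that takes arbitrary values in $S$. Every finite run of this kind can be replayed on the line. So the segment always outputs $1$, and its last process stays in $S$. By induction on the moves, the ring $U^{2m+1}V$ outputs $1$ forever. Its size $N+2m|U|$ is odd, and for large $m$ most of its inputs are $0$. This is a contradiction. ∎

## 4 Universality of Convergence

Call a length-preserving map $f:A^+\to B^+$ *equivariant* if it commutes with rotation and $f(w^k)=f(w)^k$ for all $k\ge1$.

**Theorem 4.1.** *Let $R$ have a motor $Y$, and let $f$ be equivariant and computable in deterministic linear space. There is a protocol all of whose computations on each $w\in R$, from any state, settle on $f(w)$. It has $O(|Y|^4)$ local states, where the constant depends only on $f$.*

### 4.1 From Computations to Periodic Diagrams

A *rule* is a map $\Phi:(A\times C)^3\to C$, where $C$ is a finite set whose elements carry outputs in $B$. A *diagram* over a ring $w$ of size $N$ is a map $c:\mathbb Z^2\to C$ satisfying
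$$c(i,t+1)=\Phi\big(\hat c(i-2,t),\hat c(i-1,t),\hat c(i,t)\big),\qquad \hat c(i,t)=(a_i,c(i,t)).$$
We call $i$ a *cell* and $t$ a *time*. The diagram is *helical* if it is periodic in $t$ and there is $k\ge1$ with $c(i+N,t)=c(i,t+k)$ for all $i,t$. A helical diagram is also periodic in $i$.

**Lemma 4.2.** *Suppose that in every helical diagram over every $w\in R$, each cell $i$ always outputs $f(w)_{i\bmod N}$. Then a protocol with $|Y||A|^2|C|^3$ local states settles on $f(w)$ from every state of every $w\in R$.*

*Proof.* Process $P_i$ has variables $e_i\in Y$, $c_i\in C$ and $\lambda_i,\mu_i\in A\times C$. Its output is that of $c_i$. Its only action is
$$e_i\ne e_{i-1}a_i\ \longrightarrow\ (e_i,c_i,\lambda_i,\mu_i):=\big(e_{i-1}a_i,\ \Phi(\lambda_{i-1},\mu_{i-1},(a_i,c_i)),\ \mu_{i-1},\ (a_i,c_i)\big).$$
This action is self-disabling. No state is terminal, since a terminal state would give $e_{N-1}w=e_{N-1}$.

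Pass to a suffix of a computation in which the number of enabled processes is a constant $k\ge1$. Every move of $P_{i-1}$ now changes $P_i$ from disabled to enabled. The moves of these two processes therefore alternate, and $P_i$ goes first exactly when it is enabled at the start of the suffix.

Define integers $\theta_i$, for $i\in\mathbb Z$, as follows. Let $\theta_0=0$. Let $\theta_i=\theta_{i-1}-1$ if $P_{i\bmod N}$ is enabled at the start of the suffix, and $\theta_i=\theta_{i-1}$ otherwise. Let $x(i,\theta_i),x(i,\theta_i+1),\dots$ be the successive states written by $P_{i\bmod N}$. Alternation and the identity $\theta_{i+N}=\theta_i-k$ give, for each $i$ and all large $t$,
$$x(i,t)=\delta\big(a_i,x(i-1,t),x(i,t-1)\big),\qquad x(i+N,t)=x(i,t+k).$$

In particular, $x(-1,t)=x(N-1,t-k)$. So the row $(x(i,t))_{0\le i<N}$ is determined by rows $t-1$ and $t-k$, and the rows are eventually periodic. Extend the periodic part to all $t\in\mathbb Z$.

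The components $\lambda,\mu$ of $x(i,t)$ are $\hat c(i-1,t-1)$ and $\hat c(i,t-1)$. Hence the $c$-components form a helical diagram. Every process eventually writes only values from its column of that diagram. ∎

It remains to construct the rule. Its states consist of a value $y\in Y$, a signal $s\in\{0,1,2\}$, some work tracks and an output. Only the first component depends on $Y$, so $|C|=O(|Y|)$. All lemmas in the rest of this section concern a fixed helical diagram over some $w\in R$.

### 4.2 Walls

We use a moving frame: *site* $p$ at time $t$ is cell $p+t$. The next state of site $p$ depends on sites $p-1$, $p$ and $p+1$. Sites thus communicate in both directions, while site $p$ reads the input stream $a_{p+t}$. We write $s_p(t)$ for its signal.

Cell $i$ is a *wall* at time $t$ if $y(i,t)\ne y(i-1,t)a_i$. A wall is *fast* if its signal is $2$, and *slow* otherwise. The $y$-component evolves by
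$$y(i,t+1)=\begin{cases}y(i-2,t)\,a_{i-1}a_i&\text{if cell }i-1\text{ is a fast wall at time }t,\\ y(i-1,t)\,a_i&\text{otherwise.}\end{cases}$$

A site is *open* if it is a wall with signal $0$ or a non-wall with signal $2$. The next signal of site $p$ is defined as follows.

- **(S1)** If $p$ is a fast wall, it is $0$.
- **(S2)** If $p$ is not a wall, it is $0$ when $s_{p-1}=0$. Otherwise it is $2$ when $s_p\ne0$ and $p+1$ is open, and $1$ in the remaining cases.
- **(S3)** If $p$ is a slow wall, it is $2$ when $s_p=1$ and $p+1$ is open. It is $0$ when $s_p=0$ and $s_{p-1}\ne0$. In the remaining cases it is a bit, the *flag*, supplied by the work tracks.

The cell being updated can tell whether sites $p$ and $p+1$ are walls, so these updates have the required form. Informally, signal $1$ asks the next wall to stand still, and signal $2$ carries its consent back. The next three lemmas hold however the flags are chosen.

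**Lemma 4.3.** *There are walls at every time. In one step, each slow wall stays at its site and each fast wall advances by one site. Walls never appear, vanish or merge.*

*Proof.* Fix $t$. Let $\pi(i)=i-2$ if cell $i-1$ is a fast wall, and $\pi(i)=i-1$ otherwise. Then $\pi$ is nondecreasing, and
$$y(i,t+1)=y(\pi(i),t)\,a_{\pi(i)+1}\cdots a_i.$$
So cell $i$ can be a wall at time $t+1$ only if the interval $(\pi(i-1),\pi(i)]$ contains a wall at time $t$. A wall at cell $j$ lies in this interval for $i=j+1$ if it is slow, and for $i=j+2$ if it is fast.

Thus every wall at time $t+1$ comes from a wall at time $t$ by the stated motion. The number of walls per spatial period cannot grow. By periodicity in time it is constant, so no wall vanishes or merges.

If there were no walls, $y(i,t)$ would not depend on $t$. We would then have $y(-1,t)w=y(N-1,t)=y(-1,t+k)=y(-1,t)$, which is impossible for a motor. ∎

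**Lemma 4.4.** *No wall is ever fast.*

*Proof.* Call a site *defective* if it has signal $2$ and its right neighbor is not open. We first show that no site is defective.

Suppose $p$ is defective at time $t+1$. By (S1)–(S3), at time $t$ site $p$ is not a fast wall, its signal is nonzero, and $p+1$ is open. If $p+1$ were a wall, it would stay in place with signal $0$ by (S3), and would still be open at time $t+1$. Hence $p+1$ is a non-wall with signal $2$ at time $t$.

No wall arrives at $p+1$ in this step. Since $p+1$ ceases to be open, (S2) shows that $p+2$ was not open at time $t$. So $p+1$ is defective at time $t$.

Let $q$ be the first wall to the right of $p$ at time $t+1$. At time $t$ it stood at $q$ or $q-1$, strictly to the right of $p+1$. The earlier defective site is therefore strictly closer to its next wall. This cannot continue through the infinite past, so there are no defective sites.

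Now suppose $p$ is a fast wall, and let $q$ be the next wall. As no site is defective, all sites between them have signal $2$, and $q$ has signal $0$. So $q$ stays in place. Walls do not merge, so $q>p+1$. By (S2), site $p+1$ keeps signal $2$. One step later the wall is thus fast again and one site closer to $q$. This cannot continue forever either. ∎

The walls therefore occupy fixed sites, and their signals are $0$ or $1$.

**Lemma 4.5.** *Let $p$ and $q=p+\ell$ be consecutive walls. If $s_p=1$ at all times in $[t-\ell+1,\,t+\ell-1]$, then $s_q(t)=1$.*

*Proof.* By (S2), for $1\le n\le\ell$, site $q-n$ has a nonzero signal at time $t'$ iff $s_p(t'-\ell+n)=1$.

Suppose $s_q(t)=0$. We claim that site $q-n$ is open at time $t+n$ for $0\le n<\ell$. This holds for $n=0$. For the induction step, (S2) requires nonzero signals at sites $q-n$ and $q-n-1$ at time $t+n-1$. These amount to $s_p=1$ at times $t-\ell+2n-1$ and $t-\ell+2n$, which we have assumed.

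So $p+1$ is open at time $t+\ell-1$, when $s_p=1$. By (S3), wall $p$ becomes fast, contradicting Lemma 4.4. ∎

### 4.3 Colonies

The *colony* of a wall $p$ consists of the sites $p,\dots,p+\ell-1$ that precede the next wall. Work tracks do not communicate between colonies. Each colony is thus a synchronous two-way array of $\ell$ finite automata with marked ends. Its first site sees the input stream and the signals $s_{p-1}$ and $s_p$.

Such an array can simulate, step by step, a one-tape Turing machine that uses $O(\ell)$ space. It can also operate a queue of length $O(\ell)$ at its first site in real time (see [19]).

**Restarts.** The work tracks are not initialized, so we restart them regularly. Each site has a counter modulo a constant $\beta$. The first site counts time steps, and every other site counts the overflows of its left neighbor. Overflows of the last site are shifted back to the wall, where we call them *ticks*. Whatever the counters contain, ticks arrive exactly every $T=\beta^\ell$ steps.

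A *program* is written for an array that starts blank. Its first site wakes by itself, and every other site wakes one step after its left neighbor. To restart a program, we make the first site blank for one step. We also stipulate that any other site becomes blank when its left neighbor is blank, and that a blank site ignores its right neighbor.

The site at distance $j$ from the wall is then blank $j$ steps after the restart. By induction on time, from then on it behaves as in a fresh array, until the next restart reaches it.

We keep three copies of the program below, and let the ticks restart them in turn. A fresh *run* thus begins every $T$ steps and is undisturbed for more than $2T$ steps. A run that begins at time $t_0$ reads $z_n=a_{p+t_0+n}$ at its local time $n$. It recognizes local times $T$ and $2T$ from the ticks.

**The timer.** Order the words over $A$ first by length and then lexicographically, and write $\prec$ for this order. Fix a one-tape machine that counts a word $z$ down to the empty word. For each decrement, it sweeps over the current word and returns to the left end in the same control state. Its running time $H(z)$ is $2^{O(|z|)}$, and
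$$H(z)\ge|z|,\qquad H(z)\ge H(z')+|z|\quad\text{whenever }z'\prec z.\tag{2}$$

**The program.** Put $D=2\ell$. Call a word of length $3D$ *rough* if it has no period in $\{1,\dots,D\}$. Each run performs two jobs in parallel.

- **Watch.** For each $j\ge0$ with $jD<T$, test whether the *block* $z=z_{jD}\cdots z_{jD+3D-1}$ is rough. Deliver the verdict to the wall at local time $jD+\Lambda$, where $\Lambda=O(\ell)$ depends only on $\ell$. If $z$ is rough and $s_{p-1}=s_p=0$ at that time, hold the flag at $1$ for the next $H(z)$ steps.
- **Compute.** Find the least period $d$ of $z_0\cdots z_{2D-1}$, put $u=z_0\cdots z_{d-1}$, and compute $f(u)$. At each local time $n\in[T,2T)$, write $f(u)_{n\bmod d}$ into the output of the cell occupied by the wall.

The flag is $0$ when no run holds it. A cell keeps its output when nothing is written to it.

**Implementation of Watch.** A marker bounces between the ends of the colony, pausing for one step at each end. It measures intervals of length $D$.

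To load a block on a track, each site keeps the first six letters that reach it and forwards the others. Then $D$ left-to-right sweeps are launched on consecutive steps. Each shifts a second copy of the block by one more letter, and compares it with the original wherever both are defined. The $d$-th sweep thus tests for period $d$. The results return to the wall.

All this takes $O(\ell)$ steps, and the timing does not depend on the letters. A constant number of tracks, used in rotation, therefore suffices. Each track retains its block for a further $\ell$ steps. When the timer starts, a marker leaving the wall copies the block to the timer's tape as it goes, so each square is ready when the head first reaches it.

**Implementation of Compute.** The run computes $f(u)$ and $T\bmod d$ in space $O(\ell)$. It places the appropriate rotation of $f(u)$ in a queue, which it cycles once per step from local time $T$ on.

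Take $\beta=2^b$, so that $T\bmod d$ is obtained by $b\ell$ doublings. There is a constant $\gamma$, independent of $b$, such that this preparation takes at most $b\gamma^\ell$ steps, and such that $\Lambda+H(z)\le\gamma^\ell$ for all blocks $z$. Choose $b$ with $2^b>b\gamma$. Then the preparation ends before local time $T$, and both jobs end by local time $2T$.

This completes the definition of the rule.

### 4.4 Every Colony Is Long Enough

Call a maximal time interval during which a wall has signal $1$ a *pulse*. A run takes the flag only when $s_{p-1}=s_p=0$. By (S3) and Lemma 4.4, the signal of the wall then follows the flag. Two runs that take the flag simultaneously have tested the same block.

Every pulse of wall $p$ therefore has the form $[t,t+H(z)-1]$, where $z$ is a rough block that occurs in $w^{\mathbb Z}$ starting at cell $p+t-1-\Lambda$.

**Lemma 4.6.** *There are no pulses.*

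*Proof.* Colony lengths are bounded. If pulses exist, we can thus choose one whose block $z$ is $\prec$-maximal. Let it be the pulse $[t,t+H(z)-1]$ of wall $p$. Let $q=p+\ell$ be the next wall, so that $|z|=6\ell$.

By Lemma 4.5, $s_q=1$ throughout the nonempty interval $[t+\ell-1,\,t+H(z)-\ell]$. This interval lies inside a pulse $[t',t'+H(z')-1]$ of $q$. Hence
$$H(z')\ge H(z)-2\ell+2>H(z)-|z|.$$
By (2) and maximality, $z'=z$. In particular, the two colonies have the same length and the same $\Lambda$.

The inclusion of intervals now gives $|t'-t|\le\ell-1$. So $z$ occurs at two positions of $w^{\mathbb Z}$ whose difference is
$$(q+t')-(p+t)=\ell+t'-t\in[1,\,2\ell-1].$$
This difference is a period of $z$, although $z$ is rough. ∎

**Lemma 4.7.** *For a colony of length $\ell$, every factor of $w^{\mathbb Z}$ of length $2D=4\ell$ has the same least period as $w^{\mathbb Z}$.*

*Proof.* By Lemma 4.6 and (S2), all signals are always $0$. A rough block would therefore start a pulse, so no tested block is rough. Every factor of length $2D$ lies inside a block tested by this colony, and so has a period at most $D$.

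Take two such factors at consecutive positions, with least periods $d$ and $d'$. Their overlap has length $2D-1\ge d+d'-1$. By Fine and Wilf, it has period $\gcd(d,d')$. The overlap contains a full period of each factor, so both factors have period $\gcd(d,d')$. Thus $d=d'$.

All the factors consequently have the same least period $d\le D$, and $d$ is the least period of $w^{\mathbb Z}$. ∎

*Proof of Theorem 4.1.* Consider a run of wall $p$ that begins at time $t_0$. By Lemma 4.7, the rotation of $w$ starting at cell $p+t_0$ is a power of the word $u$ found by Compute. By equivariance, the letter $f(u)_{n\bmod d}$ written into cell $i=p+t_0+n$ equals $f(w)_{i\bmod N}$.

So every letter ever written is correct. Each wall writes at every step, and at any time every cell has already been visited by a wall. Hence all outputs in the diagram are correct, and Lemma 4.2 applies. ∎

## 5 Decidability of Synthesis

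We first characterize solvability for arbitrary specifications with a restless precondition. We then specialize to regular ones.

**Definition 5.1.** A *selector* for $(R,Q)$ is a length-preserving map $g$, defined on all rings $u$, such that
$$u^k\in R\quad\text{implies}\quad(u^k,g(u)^k)\in Q\qquad\text{for all }k\ge1.$$
The *self-loop condition* holds if for each $a\in A$ there is $b_a\in B$ such that $(a^N,b_a^N)\in Q$ for all but finitely many $N$ with $a^N\in R$.

**Theorem 5.2.** *Let $R$ be restless.*

1. *Some protocol solves $(R,Q)$ iff there is a selector computable in deterministic linear space. In that case, only one three-valued variable per process needs to be initialized.*
2. *Some protocol converges for $(R,Q)$ iff there is such a selector and the self-loop condition holds.*

A selector says nothing about words of length one. We use the interleaving to deal with rings whose inputs are all equal.

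**Lemma 5.3.** *There are protocols, whose outputs we call labels, with the following properties.*

1. *With three local states, every computation from the initial state settles on labels that are not all equal.*
2. *For a given prime $L$, every computation from every state settles, and the final labels are all equal only if $N\ge L$.*

*Proof.* (1) Every process starts in state $\bot$ and moves once. It takes label $0$ if its predecessor holds $\bot$, and label $1$ otherwise. The first process to move takes $0$, and the last takes $1$.

(2) Process $P_i$ has a counter $n_i$ and a label $d_i$, both in $\mathbb Z_L$. A move increments $n_i$ if $n_i=n_{i-1}$, as in the coloring protocol of [4]. In either case it then sets $d_i:=n_i-n_{i-1}$.

In a terminal state the labels are nonzero and sum to zero. If they are all equal, then $L$ divides $N$.

In an infinite computation, every counter is incremented infinitely often. The number of indices with $n_i=n_{i-1}$ never grows, so it is eventually constant. From then on, every increment of $n_{i-1}$ makes it equal to $n_i$. Eventually each difference $n_i-n_{i-1}$ alternates between $0$ and $1$, and all labels settle on $1$. Just after an increment, these differences are not all $0$, and they sum to $0$ modulo $L$. Hence $N\ge L$. ∎

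*Proof of Theorem 5.2.* **Necessity of a selector.** Suppose a protocol with $M$ local states solves $(R,Q)$. Given a ring $u$, simulate it from the initial state, always moving the enabled process of least index. Stop at a terminal state or after $M^{|u|}$ moves. Let $g(u)$ be the output at that point. This takes linear space.

The state reached is terminal or recurs infinitely often. If $u^k\in R$, the lifted computation on $u^k$ settles, and it can only settle on $g(u)^k$. So $g$ is a selector.

**Necessity of the self-loop condition.** We follow the classical argument of [4, 7, 9]. Suppose the protocol converges, and fix $a\in A$. The map $c\mapsto\delta(a,c,c)$ has a cycle $(c_j)_{j\in\mathbb Z_m}$. Put $b_a=o(c_0)$. If $m=1$, the state $c_0^N$ is terminal and has output $b_a^N$.

Otherwise let $N>m$. Take a state $(c_{j_i})_i$ of $a^N$ in which exactly $m$ of the differences $j_i-j_{i-1}$ are $1$ and the rest are $0$. Some difference $0$ is followed by a difference $1$. The process with that difference $0$ is enabled, and its move exchanges the two differences. Repeating this gives an infinite computation in which every process holds $c_0$ infinitely often. If $a^N\in R$, it must settle on $b_a^N$.

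**Sufficiency.** For part 1, use the first protocol of Lemma 5.3. For part 2, use the second, with $L$ larger than all exceptional sizes in the self-loop condition. The labelled rings whose inputs lie in $R$ have the same motor as $R$.

Define $f$ on labelled words as follows. Rotate the word into the form $z^k$, where $z$ is not a proper power and is lexicographically least among its rotations. Let $u$ be $z$ without its labels. If $|u|\ge2$, output $g(u)^k$, rotated back. If $u$ is a single letter $a$, output $b_a^k$; in part 1, choose $b_a$ arbitrarily.

This map is equivariant and computable in linear space. For $w\in R$ and any final labelling allowed by Lemma 5.3, its value satisfies $Q$.

Run the protocol of Theorem 4.1 for $f$ on top of the labelling protocol. A move first updates the lower layer, and then updates the upper layer using the new label. The combination is self-disabling.

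Neither layer can stop in a state in which it is enabled. This is immediate for finite computations, and follows from Observation 2.2 for infinite ones. So the labels settle. From then on, the upper layer performs a computation on a fixed labelled ring, and settles on the value of $f$. ∎

**Theorem 5.4.** *Given finite automata for a regular specification $(R,Q)$ with $R$ restless, it is decidable whether some protocol solves it, and whether some protocol converges for it. Such a protocol can be constructed whenever it exists.*

By Lemma 2.6, the hypothesis on $R$ can itself be checked. It holds for every regular $R$ restricted to the sizes not divisible by a given $K$. The theorem follows from the soundness and completeness of the next algorithm.

**Algorithm 1.** Input: $R$, $Q$, and whether convergence is required.

1. Compute a morphism $h$ from $(A\times B)^+$ to a finite semigroup, and a set $F$, such that $h^{-1}(F)=\{(w,v):w\notin R\text{ or }(w,v)\in Q\}$.
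2. Let $Q^\circ=h^{-1}(\{s:s^k\in F\text{ for all }k\ge1\})$.
3. If some ring $u$ has no $v$ with $(u,v)\in Q^\circ$, report failure.
4. If convergence is required and the self-loop condition fails, report failure.
5. Let $g(u)$ be the lexicographically least $v$ with $(u,v)\in Q^\circ$. Find a motor for $R$, and return the protocol of Theorem 5.2 for $g$.

Step 3 is an inclusion test between regular languages. Step 4 consists of finiteness tests for unary regular languages. The constructions of Section 4 are effective, so the algorithm terminates.

**Theorem 5.5 (Soundness).** *A protocol returned by Algorithm 1 meets the requirement.*

*Proof.* By the definition of $Q^\circ$, the map $g$ is a selector. It is computed in linear space by trying the words $v$ in order. Theorem 5.2 applies. ∎

**Theorem 5.6 (Completeness).** *If Algorithm 1 reports failure, no protocol meets the requirement. If it fails in Step 3, this remains true for symmetric deterministic processes that have infinitely many states and read both neighbors.*

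*Proof.* Step 4 is justified by Theorem 5.2. For Step 3, note that Observation 2.3 also holds in the stronger model. Suppose a protocol solves $(R,Q)$, and fix one computation from the initial state of a ring $u$.

If no power of $u$ lies in $R$, every $v$ has $(u,v)\in Q^\circ$. Otherwise some lift of the computation settles, so the computation itself settles on some $v$. Its lift to each $u^k$ then settles on $v^k$. Hence $(u,v)\in Q^\circ$, and Step 3 does not fail. ∎

So for solving regular specifications with restless preconditions, neither unbounded memory nor bidirectional links add any power.

**Corollary 5.7.** *Given regular specifications $(R_1,Q_1),\dots,(R_n,Q_n)$ with restless preconditions, it is decidable whether one protocol solves all of them, and whether one converges for all of them.*

*Proof.* Take $R=\bigcup_jR_j$. Let $Q$ require $(w,v)\in Q_j$ for every $j$ with $w\in R_j$. ∎

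**Remark 5.8.** Let $R$ and $Q$ be conjunctive, with $R$ restricted to sizes not divisible by $K$. For a ring $u$, $u^k\in R$ implies $u\in R$, and $Q$ is closed under powers. A selector therefore exists as soon as every ring of $R$ has some output in $Q$. In this case, requiring the outputs to settle costs nothing compared with merely reaching $Q$.

## 6 Case Studies

### 6.1 Leader Election on Prime Rings

**Corollary 6.1.** *A single deterministic constant-space protocol solves leader election on all anonymous uni-rings of prime size. Only one three-valued variable per process needs to be initialized.*

*Proof.* Let $A$ have one letter. No prime is divisible by $4$, so the family is restless. If $|u|\ge2$ and $k|u|$ is prime, then $k=1$. Hence $g(u)=10^{|u|-1}$ is a selector, and Theorem 5.2 applies. ∎

The self-loop condition fails here, so some initialization is unavoidable in constant space.

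### 6.2 Leader Election on Asymmetric Rings

Let $f$ mark every position at which a lexicographically least rotation begins. This map is equivariant and computable in linear space. On an asymmetric ring it marks exactly one process.

**Corollary 6.2.**

1. *Leader election on all asymmetric binary rings of size $N$ takes $\Theta(\log m_N)$ bits per process, both for solving and for converging protocols.*
2. *Let $\mathcal N$ be any set of ring sizes. Every equivariant linear-space function has a converging constant-space protocol on all rings with sizes in $\mathcal N$ iff some positive integer divides no member of $\mathcal N$.*

*Proof.* For (1), apply Theorem 4.1 with $Y=\mathbb Z_{m_N}$, together with Theorem 3.1.

For (2), sufficiency is Theorem 4.1. Conversely, a protocol for the map $f$ above gives a bound $m_N\le m$ on $\mathcal N$, by Theorem 3.1. Then $m!$ divides no member of $\mathcal N$. ∎

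### 6.3 Parity

On odd binary rings, consider two simultaneous requirements. An even number of ones must lead to all outputs $0$, and an odd number must lead to all outputs $1$. Both are regular.

If $u^k$ has odd size, then $k$ is odd, so the numbers of ones in $u$ and $u^k$ have the same parity. Step 3 of Algorithm 1 therefore succeeds. Step 4 succeeds with $b_a=a$. The algorithm returns one protocol that meets both requirements from arbitrary states.

### 6.4 Agreement on the Majority

Majority, with ties resolved to $0$, is equivariant and computable in linear space, although it is not regular. By Theorem 4.1, a constant-space protocol converges to the majority on all odd rings. By Theorem 3.2, no constant-space protocol self-stabilizes to it. The two notions thus differ even when both may use auxiliary variables and neither may use initialization.

## 7 Related Work

The closest work on synthesis is that of Ebnenasir and Klinkhamer [8, 9], which concerns conjunctive predicates over a fixed domain. Theorem 5.2(2) recovers their self-loop condition as the exact price of arbitrary initial states on restless families. Their undecidability proof for verification relates livelocks to periodic tilings [18], and Lemma 4.2 uses that relation constructively. Farahat [10] continues the analysis of such livelocks. Cutoff-based synthesis [17] treats reactive specifications on token rings by a semi-decision procedure.

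Burns and Pachl [7] gave self-stabilizing protocols for prime uni-rings, and Fich and Johnen [11] achieved optimal space, which is logarithmic. Itkis, Lin and Simon [16] obtained constant space on *bidirectional* prime rings. To our knowledge, Corollary 6.1 is the first deterministic constant-space election in the asynchronous unidirectional state-reading model. It escapes the known lower bound because one variable is initialized. The lower bound of [5] concerns identifiers from a polynomial range, whereas our inputs come from a fixed alphabet.

Keeping a token alive by a non-divisibility argument goes back to Herman [14] for odd rings. Beauquier, Gradinariu and Johnen [3] used $m_N$ to obtain tight space bounds for *randomized* self-stabilization. Hoepman [15] used odd size for deterministic ring orientation. Our motors generalize this device. Burns, Gouda and Miller [6] first separated pseudo-stabilization from self-stabilization, using the alternating-bit protocol.

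Simulating two-way communication in a moving frame is standard for cellular automata, and the term *colony* comes from Gács's work on reliable automata [13]. Mayer, Ostrovsky and Yung [21] compile bidirectional protocols for *synchronous* uni-rings, using randomized leader election. Bacquey [2] merges segments to find the minimal period of a periodic configuration, in an initialized, synchronous, two-way automaton. Our colonies follow that general plan. The walls and pulses of Section 4 make it work deterministically, in one direction, from arbitrary states and without synchrony.

## 8 Conclusions and Future Work

Once the multiples of a single number are excluded as ring sizes, constant-space uni-rings with auxiliary variables converge to every equivariant linear-space function. On such families, and on all restless families, this yields an exact solvability criterion and a synthesis algorithm for regular specifications. Universality fails on every other set of sizes, and it fails if a safe state must be reached.

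Two questions are left open. First, we do not decide synthesis for arbitrary regular preconditions that contain all powers of some ring. Second, our timers and restart periods are exponential in the colony length. Theorem 3.2 rules out any general bound on the time of the last wrong output. It may still be possible to bound the *number* of steps with wrong outputs by a polynomial when the function is also computable in polynomial time.
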